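# Transportation analysis of denoising autoencoders by plane waves: a short proof of the backward heat equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda and Murata showed that the infinitely deep Gaussian denoising autoencoder (DAE) moves the data distribution along the solution of the backward heat equation, and therefore lowers its entropy. We give a short proof by following the mean of a plane wave along the flow. This mean obeys the scalar equation $y'=|\xi|^2y$, so each earlier distribution is a Gaussian blur of each later one. The pointwise equation, the uniqueness of its solution and the strict decrease of entropy all follow from this one calculation. The proof needs no Jacobian determinant, no regularity or uniqueness theory for partial differential equations, and no Wasserstein geometry. Smoothness in time and positivity of the density are conclusions rather than assumptions.

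## 1 Introduction

A deep network moves its inputs a little at every layer, and it is natural to ask what becomes of the data distribution as the depth grows. Sonoda and Murata (2017) answered this question for the denoising autoencoder (DAE) of Vincent et al. (2008), a map trained to recover an input from a noisy copy. With weak noise, a DAE displaces each point along the score of the data. They therefore modeled an infinite composition of DAEs by the flow $\varphi_t$ of

$$
\frac{d}{dt}x(t)=\nabla\log\mu_t(x(t)),\qquad \mu_t:=\varphi_{t\sharp}\mu_0, \tag{1}
$$

where $\mu_t$ is the distribution of $x(t)$ when $x(0)\sim\mu_0$. Their main theorem (Theorem 3.1 there) identifies $\mu_t$ as the solution of the *backward heat equation*

$$
\partial_t\mu_t=-\triangle\mu_t,\qquad \mu_{t=0}=\mu_0. \tag{2}
$$

From this they conclude that the flow decreases the entropy of the data.

In this paper, we find $\mu_t$ first and read off the differential equation afterwards. Since $\mu_t\nabla\log\mu_t=\nabla\mu_t$, the mean of a plane wave satisfies

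$$
\frac{d}{dt}\,\mathbb E\,e^{i\xi\cdot x(t)}
=\int e^{i\xi\cdot x}\,i\xi\cdot\nabla\mu_t(x)\,dx
=|\xi|^2\,\mathbb E\,e^{i\xi\cdot x(t)}. \tag{3}
$$

Running the flow for time $t$ thus multiplies this mean by $e^{t|\xi|^2}$. Adding Gaussian noise of variance $2t$ multiplies it by $e^{-t|\xi|^2}$. Hence *the noise exactly cancels the effect of the flow on the distribution*. This is the whole idea. The rigorous proof inserts a cutoff in (3), so that nothing need be assumed about $\nabla\mu_t$ at infinity.

Section 2 derives the transport map of a single DAE and explains where (1) comes from. Section 3 states the main theorem, whose proof is independent of Section 2. Section 4 deduces the statements on entropy. The proofs for Sections 2 and 3 are in Appendices A and B.

### 1.1 A minimum introduction to characteristic functions

For a probability density $\mu$ on $\mathbb R^m$, put $\widehat\mu(\xi):=\int e^{i\xi\cdot x}\mu(x)\,dx$. Write $W_t(x):=(2\pi t)^{-m/2}e^{-|x|^2/2t}$ for the Gaussian density of variance $t$. Beyond calculus and basic integration theory, the main proof uses only these textbook facts.

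- **(F1)** The function $\widehat\mu$ determines $\mu$ almost everywhere, and $\widehat{\mu*\nu}=\widehat\mu\,\widehat\nu$.
- **(F2)** We have $\widehat{W_{2t}}(\xi)=e^{-t|\xi|^2}$ and $\partial_tW_{2t}=\triangle W_{2t}$. For each $\delta>0$, the function $W_{2t}(x)$ and each of its derivatives in $(t,x)$ are bounded on $\{t\ge\delta\}$.

### 1.2 Related works

Alain and Bengio (2014) computed the optimal Gaussian DAE and related it to the score. The same map is known in statistics as Tweedie's formula (Efron, 2011). Sonoda and Murata (2017) obtain (2) at $t=0$ by differentiating the logarithm of the change-of-variables formula, and then carry it over to the flow. They give no argument for uniqueness, and they obtain the decrease of entropy from Otto calculus. Their longer paper (Sonoda and Murata, 2019) also proceeds through the continuity equation.

The shortest earlier route that we know derives the continuity equation with test functions (Ambrosio et al., 2008, §8.1) and substitutes $\nabla\cdot(\mu\nabla\log\mu)=\triangle\mu$. This substitution also underlies the probability flow of diffusion models (Song et al., 2021, Appendix D; Smart et al., 2026, Appendix A.2). The route shows that $\mu_t$ is *a distributional* solution of (2). Three matters then remain:

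- the pointwise equation, for which one assumes joint smoothness or invokes parabolic regularity;
- uniqueness, which needs a backward uniqueness argument;
- the decrease of entropy, usually obtained from a dissipation formula that requires control at infinity.

We keep the two-line test-function calculation and do not claim to shorten it. Our simplification is that solving (3) settles all three remaining matters together.

The individual tools are classical. The closest precedent is Wang and Wu (2012), who arrive at the anti-diffusion equation in a study of mean shift and then solve it by Fourier transform. Differentiating a characteristic function along random paths is the device by which Albergo and Vanden-Eijnden (2023) and Ma et al. (2024, Appendix A.1) derive transport equations. We use the fact that, for the flow (1), this derivative closes into a scalar equation. That convolution raises entropy is also classical. Buchanan et al. (2026, §B.2.2) give a different elementary argument for the decrease of entropy under a discrete denoising step.

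## 2 DAE

We recall the transport map of one DAE and compute its initial velocity.

### 2.1 Training procedure of DAE

Let $x\sim\mu_0$ and $\varepsilon\sim\nu_t$ be independent random vectors with densities on $\mathbb R^m$, where the noise $\nu_t$ has finite variance $t$. Put $\widetilde x=x+\varepsilon$. Training means minimizing

$$
L[g]:=\mathbb E\,|g(\widetilde x)-x|^2
$$

over all measurable maps $g:\mathbb R^m\to\mathbb R^m$.

### 2.2 Transport map of DAE

**Theorem 2.1** (Sonoda and Murata, 2017, Theorem 2.1). *The global minimum of $L$ is attained at*

$$
\Phi_t(y):=y-\mathbb E[\varepsilon\mid\widetilde x=y]
=y-\frac{\int\varepsilon\,\nu_t(\varepsilon)\,\mu_0(y-\varepsilon)\,d\varepsilon}{\nu_t*\mu_0(y)}. \tag{4}
$$

*Equivalently, $\Phi_t(y)=\mathbb E[x\mid\widetilde x=y]$.*

The formula is understood almost everywhere with respect to the law of $\widetilde x$. Appendix A gives the usual least-squares proof, which needs no variational calculation.

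### 2.3 Initial velocity of the transport map

Suppose that $\varepsilon=\sqrt t\,z$, where $\mathbb Ez=0$ and $\mathbb E\,zz^\top=I$, and that $\mu_0$ is $C^1$ with bounded gradient. At any point with $\mu_0(y)>0$, formula (4) and $\mathbb Ez=0$ give

$$
\frac{\Phi_t(y)-y}{t}
=\frac{\mathbb E\big[z\,\{\mu_0(y)-\mu_0(y-\sqrt t\,z)\}/\sqrt t\,\big]}{\mathbb E\,\mu_0(y-\sqrt t\,z)}
\;\longrightarrow\;\frac{\nabla\mu_0(y)}{\mu_0(y)}\qquad(t\downarrow0).
$$

The limit holds by dominated convergence, since the integrand in the numerator is at most $|z|^2\sup|\nabla\mu_0|$ in norm. The initial velocity is therefore the score, whatever the shape of $z$. Liang (2025) studies a related insensitivity of denoisers to the noise distribution.

### 2.4 Example: Gaussian DAE

For $\nu_t=W_t$, we have $\varepsilon W_t(\varepsilon)=-t\nabla W_t(\varepsilon)$. Then (4) becomes Tweedie's formula

$$
\Phi_t(y)=y+t\,\nabla\log[W_t*\mu_0](y).
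$$

## 3 Deep Gaussian DAEs

In a composition of DAEs, each layer is trained on the output of the preceding one. By Section 2.3, a layer with weak noise moves points along the score of the current distribution. This motivates (1).

### 3.1 Continuous Gaussian DAE

We first make precise what it means to solve (1). All functions of $(t,x)$ are taken to be Borel measurable.

**Definition 3.1.** Let $\mu_0$ be a probability density on $\mathbb R^m$, and let $0<T\le\infty$. A family of maps $\varphi_t:\mathbb R^m\to\mathbb R^m$, $0\le t<T$, is a *continuous DAE* for $\mu_0$ if the following hold.

1. Each $\mu_t:=\varphi_{t\sharp}\mu_0$ has a $C^1$ density, and $\nabla\mu_t(x)$ is integrable on compact subsets of $[0,T)\times\mathbb R^m$.
2. For $\mu_0$-almost every $x$,
$$
\varphi_t(x)=x+\int_0^t\nabla\log\mu_r(\varphi_r(x))\,dr,\qquad 0\le t<T.
$$

At a zero of $\mu_t$ we set the score to $0$. Such a point is a minimum of $\mu_t$, so $\mu_t\nabla\log\mu_t=\nabla\mu_t$ holds everywhere.

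Condition 1 is weaker than the smoothness used in the original proof, which differentiates the density jointly in $(t,x)$. The integrability is automatic if $\nabla\mu_t(x)$ is jointly continuous, or if the velocity field is locally bounded in $(t,x)$. We do not require $\varphi_t$ to be invertible or differentiable in $x$, nor $\mu_0$ to have moments.

By a *classical solution* of (2) we mean a continuous function $u$ on $[0,T)\times\mathbb R^m$ with $u_0=\mu_0$, such that for $t>0$ the derivatives $\partial_tu,\nabla u,\nabla^2u$ are continuous and $\partial_tu=-\triangle u$.

**Theorem 3.1.** *Let $\varphi_t$ be a continuous DAE for $\mu_0$. Then*

$$
\mu_s=W_{2(t-s)}*\mu_t,\qquad 0\le s<t<T. \tag{5}
$$

*The function $\mu_t(x)$ is positive and $C^\infty$ on $[0,T)\times\mathbb R^m$, and satisfies the backward heat equation (2) at every point. It is the only classical solution of (2) that is a probability density at every time.*

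The proof is in Appendix B. The last two sentences contain Theorem 3.1 of Sonoda and Murata (2017).

### 3.2 Example: covariance and lifetime

Suppose that $\mu_0$ has a finite second moment. By (5) and Tonelli's theorem,

$$
\int|x|^2\mu_0\,dx=\int|x|^2\mu_t\,dx+2mt, \tag{6}
$$

so $\mu_t$ has one too. Covariances add under convolution, and hence the covariance of $\mu_t$ is $\Sigma_t=\Sigma_0-2tI$. It follows that

$$
T\le\tfrac12\lambda_{\min}(\Sigma_0).
$$

Thus stating the theorem on an interval $[0,T)$ loses nothing, because the flow cannot exist for all time.

The Gaussian example of Sonoda and Murata attains this bound. For $\mu_0=\mathcal N(0,\Sigma_0)$, take $\varphi_t(x)=A_tx$ with $A_t=(I-2t\Sigma_0^{-1})^{1/2}$. Then $\mu_t=\mathcal N(0,\Sigma_t)$ and $\frac{d}{dt}A_t=-\Sigma_t^{-1}A_t$, which is (1).

## 4 Wasserstein gradient flow

Put $\eta(u):=-u\log u$ and $\mathcal H[\mu]:=\int\eta(\mu(x))\,dx$. Identity (5) lets us compare entropies without differentiating them.

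### 4.1 Decrease of entropy

**Theorem 4.1.** *Let $\varphi_t$ be a continuous DAE for a density $\mu_0$ with finite second moment. Then $\mathcal H[\mu_t]$ is finite and strictly decreasing on $[0,T)$.*

*Proof.* Each $\mu_t$ is bounded, because by (5) it is a Gaussian convolution of a later density. We have

$$
-\mu_t\log\sup\mu_t\;\le\;\eta(\mu_t)\;\le\;|x|^2\mu_t+e^{-|x|^2},
$$

where the upper bound is $u\log(v/u)\le v$ with $v=e^{-|x|^2}$. By (6), $\eta(\mu_t)$ is integrable.

Let $s<t$. The function $\eta$ is strictly concave, the Gaussian is positive, and $\mu_t$ is not constant. Jensen's inequality and (5) therefore give

$$
\eta(\mu_s)=\eta\big(W_{2(t-s)}*\mu_t\big)>W_{2(t-s)}*\eta(\mu_t)
$$

at every point. Integrating over $\mathbb R^m$ yields $\mathcal H[\mu_s]>\mathcal H[\mu_t]$. ∎

### 4.2 Gradient flow form

In Otto's notation (Villani, 2009, Chapter 15), the Wasserstein gradient of $\int U(\mu)\,dx$ at a smooth positive density is $-\nabla\cdot[\mu\nabla U'(\mu)]$. Theorem 3.1 supplies the smoothness and positivity. Since $\eta'(u)=-\log u-1$, we have $\mathsf{grad}\,\mathcal H[\mu_t]=\triangle\mu_t$. In this notation, (2) reads

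$$
\frac{d}{dt}\mu_t=-\mathsf{grad}\,\mathcal H[\mu_t],
$$

which is the form given by Sonoda and Murata (2017, §4.1).

## 5 Discussion

The dynamics (1) is nonlinear, because the velocity depends on the distribution being transported. Averaging cancels the denominator of the score, and each plane wave then evolves separately. The continuous DAE therefore performs exact Gaussian deconvolution, and its other properties follow from those of the Gaussian kernel.

As in the original theorem, we have taken the flow as given. We make no claim about the convergence of finite compositions of DAEs to it. Identity (5) shows that existence is a real restriction, since $\mu_0$ must itself be a Gaussian convolution. For the construction of flows along Gaussian convolutions, see Brosse and Dalalyan (2026, Appendix B.1.3).

## Appendix A. Proof of Theorem 2.1

The pair $(\varepsilon,\widetilde x)$ has joint density $\nu_t(\varepsilon)\mu_0(y-\varepsilon)$, which gives the second expression in (4). The residual

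$$
\Phi_t(\widetilde x)-x=\varepsilon-\mathbb E[\varepsilon\mid\widetilde x]
$$

is square integrable and has conditional mean zero given $\widetilde x$. Expanding the square conditionally on $\widetilde x$, we obtain for every $g$

$$
L[g]=L[\Phi_t]+\mathbb E\,|g(\widetilde x)-\Phi_t(\widetilde x)|^2\ \ge\ L[\Phi_t].\qquad∎
$$

## Appendix B. Proof of Theorem 3.1

Let $f\in C_c^\infty(\mathbb R^m;\mathbb C)$. Apply the chain rule to $f(\varphi_r(x))$, average over $x\sim\mu_0$, and integrate by parts:

$$
\int f\mu_t\,dx-\int f\mu_0\,dx
=\int_0^t\!\!\int\nabla f\cdot\nabla\mu_r\,dx\,dr
=-\int_0^t\!\!\int(\triangle f)\,\mu_r\,dx\,dr. \tag{7}
$$

Fubini's theorem applies because $\nabla\mu_r(x)$ is integrable on $[0,t]\times\operatorname{supp}f$.

Take $f(x)=\chi(x/R)\,e^{i\xi\cdot x}$, where $\chi\in C_c^\infty$ equals $1$ near the origin. As $R\to\infty$, the functions $f$ and $-\triangle f$ stay uniformly bounded and converge pointwise to $e^{i\xi\cdot x}$ and $|\xi|^2e^{i\xi\cdot x}$. Dominated convergence in the two outer members of (7) gives

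$$
\widehat\mu_t(\xi)=\widehat\mu_0(\xi)+|\xi|^2\int_0^t\widehat\mu_r(\xi)\,dr.
$$

The integrand is bounded, so $\widehat\mu_t(\xi)$ is continuous in $t$, hence $C^1$, and solves $y'=|\xi|^2y$. Therefore

$$
\widehat\mu_t(\xi)=e^{t|\xi|^2}\,\widehat\mu_0(\xi). \tag{8}
$$

For $s<t$, this gives $\widehat\mu_s=e^{-(t-s)|\xi|^2}\widehat\mu_t$, which is (5) by (F1) and (F2). Both sides of (5) are continuous in $x$, so it holds everywhere, and $\mu_s>0$. Now fix $t$. By (F2), we may differentiate (5) under the integral any number of times in $(s,x)$ for $s<t$. In particular,

$$
\partial_s\mu_s=-(\triangle W_{2(t-s)})*\mu_t=-\triangle\mu_s.
$$

Since $t<T$ is arbitrary, $\mu$ is smooth and satisfies (2) on all of $[0,T)\times\mathbb R^m$.

Finally, let $u_t$ be a classical solution of (2) consisting of probability densities. Multiply its equation by $f$, integrate over $[\delta,t]\times\mathbb R^m$ by parts, and let $\delta\downarrow0$. This shows that the outer members of (7) agree with $u$ in place of $\mu$. That equality was all we used to derive (8), so $\widehat u_t=e^{t|\xi|^2}\widehat\mu_0=\widehat\mu_t$. By (F1) and continuity, $u_t=\mu_t$. ∎
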